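# When Diffusion Models Defend: The Cost of Adversarial Purification for Every Threat Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are widely used to remove adversarial perturbations, on the premise that a denoiser projects its input onto the data. That premise concerns exact scores, whereas training controls only an average error. We determine how much robustness the **training loss alone** can guarantee.

Consider tasks with unit margin and metric entropy $k$, and an arbitrary set $K$ of perturbations that are small relative to the margin. Let $N(K,\rho)$ be the covering number of $K$. We show that, up to polynomial factors in the dimension, the budget of score queries and inverse score error that is necessary and sufficient for robustness is $\exp(\Theta(H))$, where
$$H=\min_{\rho\ge0}\{\log N(K,\rho)+k\rho^2\}.$$
We draw three further conclusions:

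1. For $\ell_p$ attacks with $p\ge2$ and polynomial budgets, no defense improves on randomized smoothing by more than a constant factor.
2. On separated data, queries can replace accuracy. With $Q$ queries and excess loss $\varepsilon$, the optimal $\ell_2$ radius is $\Theta(\sqrt{\log(Q/\varepsilon)/k})$.
3. If one-way functions exist, essentially the same $\ell_p$ barrier holds for every polynomial-size classifier, even one built from the model's weights.

## 1 Introduction

*Diffusion purification* is a leading approach to adversarial robustness (Nie et al., 2022; Carlini et al., 2023; Xiao et al., 2023; Chen et al., 2024a). A defense receives $x'=x+\delta$, where $x$ is a data point and an adversary picks $\delta$ from a set $K$. It then uses a pretrained denoiser to recover $x$ or its label. The rationale is geometric: at low noise, the exact denoiser approximates the projection onto the data (Permenter and Yuan, 2024). A projection undoes attacks as large as a constant fraction of the margin between the classes.

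A learned denoiser is only known to be accurate on average, over data with Gaussian noise added. The guarantees that survive this limitation come from *randomized smoothing* (Cohen et al., 2019), which hides the attack under such noise. For data of entropy $k$ and polynomially small error, smoothing protects only a $\sqrt{\log k/k}$ fraction of the margin. Practical defenses make many adaptive queries in the hope of doing better. This leads to the question we study:

> *Against which attacks can an accurately trained diffusion model guarantee robustness, and at what cost?*

We answer it for every set $K$ within a constant fraction of the margin, through three results.

- **Theorems 4.1 and 4.2** give defenses that search over a net of $K$ and rank the candidates by the model's variational bound. They require no regularity of the network. They handle, for example, sparse attacks far outside the smoothing radius.
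- **Theorem 5.1** gives a matching lower bound for each $K$. It covers every adaptive defense, with unlimited computation between queries.
- **Theorem 6.1** removes the black-box restriction for $\ell_p$ attacks, assuming one-way functions.

### 1.1 Related Work

**Certified defenses from denoisers.** Salman et al. (2020) and Carlini et al. (2023) combine smoothing with a denoiser. Chen et al. (2024b) smooth a classifier built from variational bounds, which is essentially our first defense with a one-point net. The larger robust regions described by Xiao et al. (2023) are those of the exact reverse process. Maximizing the variational bound before classifying was proposed by Chen et al. (2024a). To our knowledge, ours are the first guarantees beyond the smoothing radius that follow from the training loss alone.

**Limits of smoothing.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove dimension-dependent limits for smoothing with general noise distributions. These concern one family of defenses and leave adaptive use of a generative model open. Lee and Kim (2023) attack particular purifiers empirically. Our lower bound covers all defenses and all threat sets, including $\ell_2$ balls.

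**Lower bounds for score oracles.** Gupta et al. (2024) prove that posterior sampling is intractable. Xun and Price (2026) prove query lower bounds for sampling, using random point sets as hard instances. Like these works, we exploit the freedom of an $L^2$-accurate score on atypical inputs. Our new ingredient is to use the perturbation itself as a secret key.

**Computational hardness of robustness.** Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks whose robust classifiers are all hard to learn or to compute. We borrow their idea of pairing a fragile copy of the label with a robust cryptographic one. Their tasks do not come with an efficient diffusion model. We show that such a model limits the hardness gap to about the square root of the dimension, and that this limit is attained.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$, $Z$ and $G$ for standard Gaussian vectors, and $\varphi_\tau$ for the density of $\tau Z$. The symbols $c,C,k_0$ denote positive universal constants. Throughout, $k\ge k_0$ and $R\ge2$.

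**Assumption 2.1 (Margin and entropy).** A *task* is a law of $(X,Y)\in\mathbb R^n\times\{0,1\}$ under which both labels occur. The class-conditional laws $\mu_0,\mu_1$ have supports $S_0,S_1\subset B(0,R)$ with $\operatorname{dist}(S_0,S_1)\ge1$. The set $S=S_0\cup S_1$ is covered by at most $e^k$ balls of radius $1/16$.

The parameter $k$ plays the role of an intrinsic dimension. One can always take $k=n\log(1+32R)$. A task is *separated* if any two distinct points of $S$ are at distance at least $1$.

### 2.1 Denoisers and the Training Loss

Let $\mu_\varnothing$ be the law of $X$. For $y\in\{0,1,\varnothing\}$ and $X\sim\mu_y$, the exact denoiser is
$$D_y(z,\tau)=\mathbb E[X\mid X+\tau Z=z]=z+\tau^2\nabla\log(\mu_y*\varphi_\tau)(z).$$
A *model* is any triple of measurable maps $\hat D_y:\mathbb R^n\times(0,\infty)\to B(0,R)$. Its *excess loss* is $\varepsilon=\varepsilon_0+\varepsilon_1+\varepsilon_\varnothing$, where
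$$\varepsilon_y=\int_0^\infty\mathbb E_{X\sim\mu_y}\big|(\hat D_y-D_y)(X+\tau Z,\tau)\big|^2\,\frac{d\tau}{\tau^3}.$$
This is the score-matching error with the usual likelihood weighting (Song et al., 2021). It is invariant under rescaling of the data.

### 2.2 Threat Models and Defenses

A *threat model* is a compact set $K$ with $0\in K\subset B(0,1/16)$. The nearest-support classifier is then perfectly robust. On a separated task, one query to the exact denoiser with $\tau\to0$ even recovers $x$ from $x+\delta$.

A *defense* $\mathcal A$ is a randomized algorithm that knows $(n,k,R,K)$ and may query the model adaptively. Its *robust error* is
$$\mathbb E_{(X,Y)}\ \sup_{\delta\in K}\ \Pr[\mathcal A(X+\delta)\ne Y],$$
with an outer expectation if necessary. Thus the adversary knows everything except the defense's coins.

Let $N(K,\rho)$ be the least number of closed $\rho$-balls with centers in $K$ that cover $K$. Define the *attack entropy*
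$$H=H_k(K)=\min_{\rho\ge0}\big\{\log N(K,\rho)+k\rho^2\big\}.\tag{1}$$
By compactness, and since $N(K,1/16)=1$, the minimum is attained at some $\rho\le1/16$. In particular, $H\le k/256$.

## 3 Central Insight: An Attack Is a Message Sent Through the Noise

Let $B^*(K)$ be the infimum of all $B\ge1$ with the following property: some defense with at most $B$ queries has robust error at most $0.1$, for every task and every model with $\varepsilon\le1/B$.

**Theorem 3.1 (Informal Corollary 5.2).** *Up to an additive $O(\log n)$, we have $\log B^*(K)=\Theta(H_k(K))$.*

The label is guaranteed to survive Gaussian noise only up to a level of order $k^{-1/2}$. Up to constants, (1) is the covering bound of Yang and Barron (1999) on the information that a point of $K$ can carry through noise of that level.

If $H$ is small, a defense can try every distinguishable attack and let the noise absorb what remains. The difficulty is that wrong guesses lead to atypical inputs, on which the model may hallucinate. The variational bound resolves this, because it defines a sub-probability density for *every* network. A model with small loss has spent nearly all of that mass on real data and has little left for hallucinations.

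If $H$ is large, then $K$ contains a large error-correcting code. Each data point can be assigned a secret codeword, and the model can ignore that point unless the query spells out its codeword. Gaussian noise almost never corrupts a codeword, so the loss barely changes. The adversary erases the codeword, and the defense must guess it.

Two examples, verified in Appendix A.5, show the range of (1).

| Threat model | Attack entropy |
|---|---|
| $\ell_p$ ball of radius $r$, with $2\le p\le\infty$ and $k\le n$ | $H=\Theta(k\,r^2n^{1-2/p})$ |
| $s$-sparse vectors of norm at most $1/16$ | $H=O(s\log(nk))$ |

## 4 Robustness from the Training Loss Alone

Fix $\sigma=(128k)^{-1/2}$. Fix also $\rho\le1/16$ and a $\rho$-net $\mathcal N\subset K$ of size $N=N(K,\rho)$. For $y\in\{0,1\}$, define
$$\ell_y(z)=\log\varphi_\sigma(z)+\int_0^{\pi/2}\mathbb E\left[\frac{\sin2\theta}{\sigma^2}\Big(\langle \hat m,z\rangle-\frac{|\hat m|^2}{2}\Big)-\frac{2\sin^2\theta}{\sigma}\langle \hat m,G\rangle\right]d\theta,\tag{2}$$
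where $\hat m=\hat D_y(z+\sigma\cot\theta\,G,\ \sigma/\sin\theta)$. This is a derivative-free form of the variational bound of Song et al. (2021) and Huang et al. (2021). Polynomially many queries estimate it to within $1/2$ (Lemma A.1).

**General tasks.** On input $x'$, the first defense draws one Gaussian vector $Z$. It estimates $\ell_y(x'-u+\sigma Z)$ for all $u\in\mathcal N$ and $y\in\{0,1\}$, and returns the label of the largest estimate.

**Theorem 4.1.** *Let $\beta\in(0,1)$. With $N\cdot\operatorname{poly}(n,k,R,\log(N/\beta))$ queries, this defense has robust error at most*
$$\beta+4Ne^{64k\rho^2}\big(\sqrt\varepsilon+e^{-3k/2}\big)$$
*for every task and every model.*

For $N=1$, this gives the smoothing radius $c\sqrt{\log(1/\varepsilon)/k}$. Larger nets can do much better. Attacks on a constant number of coordinates, of norm up to $1/16$, need only polynomial accuracy and polynomially many queries. For the same attacks, the smoothing bound requires $\varepsilon=e^{-\Omega(k)}$.

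**Separated tasks.** Here a small constant loss suffices for every threat model. The second defense has two steps.

1. *Propose.* For each $u\in\mathcal N$ and $\hat y\in\{0,1\}$, repeat the following $J=\lceil4e^{256k\rho^2}\log(2/\beta)\rceil$ times. Draw $\tau^{-2}$ uniformly from $[\sigma^{-2},2\sigma^{-2}]$ and a fresh $Z$, and set $\hat x=\hat D_{\hat y}(x'-u+\tau Z,\tau)$. Keep $(\hat x,\hat y)$ if $|\hat x-x'|\le1/8$.
2. *Verify.* Score each kept pair by the median of $\lceil C\log(2NJ/\beta)\rceil$ independent estimates of $\ell_{\hat y}(\hat x+\sigma Z)-\log\varphi_\sigma(\sigma Z)$, each with a fresh $Z$. Return the pair with the highest score, or an arbitrary pair if none was kept.

**Theorem 4.2.** *This defense uses $Ne^{256k\rho^2}\operatorname{poly}(n,k,R,\log(N/\beta))$ queries. For every separated task and every model, the following holds outside a set of examples $(x,y)$ of probability $C(\varepsilon+e^{-3k})$. For every $\delta\in K$, with probability at least $1-\beta$, the output on input $x+\delta$ satisfies*
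$$\hat y=y\qquad\text{and}\qquad|\hat x-x|\le k^{-1/2}.$$

The error term does not depend on $K$. A fixed model therefore withstands larger attacks as the defense spends more queries.

## 5 No Defense Does Better

For the lower bound we give the defense two additional resources. It receives $m$ independent labeled examples, and it may query a classifier $f$ that is correct on all of $S$.

**Theorem 5.1.** *Let $k\le n/54$. Suppose that $K$ contains $P\ge2$ points at pairwise distance at least $\rho$, where $k\rho^2\ge1$. For every defense with at most $Q$ queries, there are a separated task, a classifier $f$ and a model with*
$$\varepsilon\le110\,kP\,e^{-k\rho^2/144}$$
*for which the robust error is at least $0.49-Q/P-2me^{-k}$.*

Combining this with Section 4 gives the characterization. Below, to *defend* means to have robust error at most $0.1$, for all tasks in the stated class and all models of excess loss at most $\varepsilon$.

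**Corollary 5.2.** *Let $k\le n$ and $R\le n$.*

1. ***Every threat model.*** *We have $cH-C\log n\le\log B^*(K)\le C(H+\log n)$.*
2. ***Query complexity.*** *If $H\ge C\log n$ and $e^{-cH}\le\varepsilon\le c$, then $e^{\Theta(H)}$ queries are necessary and sufficient to defend separated tasks.*
3. ***Optimal radius.*** *Let $2\le p\le\infty$, $Q\ge n^C$, $\varepsilon\le c$ and $\log(Q/\varepsilon)\le ck$. On separated tasks, the largest $\ell_p$ radius that can be defended with $Q$ queries is*
$$\Theta\Big(n^{1/p-1/2}\sqrt{\log(Q/\varepsilon)/k}\Big).$$
*If $Q\le\varepsilon^{-O(1)}$, the same holds on all tasks, and smoothing attains this radius.*

In particular, a threat model can be defended with a polynomial budget if and only if it is covered by polynomially many balls of radius $O(\sqrt{\log n/k})$.

## 6 The Barrier Persists with Access to the Weights

One might hope to escape Theorem 5.1 by inspecting the network, or by adversarial training on generated data. The next result rules out both in the worst case.

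**Theorem 6.1.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $\gamma>0$. For infinitely many $n$, there is a task with $R\le n^\gamma$ and the following properties.*

1. *It has a linear classifier that is correct on $S$.*
2. *It has a model with $\varepsilon\le\exp(-n^{\Omega(1)})$ that polynomial-size circuits evaluate to polynomially many bits.*
3. *There is an attack with $\|\delta\|_\infty\le n^{-1+\gamma}$, and hence $|\delta|\le n^{-1/2+\gamma}$, under which every family of polynomial-size randomized circuits has error at least $1/2-n^{-\omega(1)}$.*

The exponents $-1/2$ and $-1$ are optimal. Any such task has $k=O(n\log n)$. So Theorem 4.1 defends the $\ell_2$ radius $c/\sqrt n$, and hence the $\ell_\infty$ radius $c/n$, with polynomially many evaluations of the model.

## 7 Conclusion

A single quantity, the attack entropy, determines the robustness that a small diffusion loss guarantees. For $\ell_p$ balls with $p\ge2$, randomized smoothing is already optimal at polynomial cost. For structured attacks, searching with the variational bound is provably stronger.

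**Limitations and future work.** a) On tasks that are not separated, our upper bound needs $\varepsilon\le e^{-O(H)}$, and we do not know whether queries alone suffice. b) The lower bounds are worst-case, so trained networks may behave better for reasons that their loss does not capture. c) We treat two classes and have not optimized constants, including the bound $1/16$ on the attack size. d) Theorem 6.1 concerns $\ell_p$ attacks only and is tight only up to a factor $n^\gamma$.

## A Proofs of Main Theorems

We use the Gaussian tail bound $\Phi(-t)\le\frac12e^{-t^2/2}$. We also use the following consequence of Cauchy–Schwarz. For every measurable set $A$ and every shift $\zeta$,
$$\Pr[x+\zeta+\tau Z\in A]\le e^{|\zeta|^2/(2\tau^2)}\Pr[x+\tau Z\in A]^{1/2}.\tag{3}$$

### A.1 The Variational Bound as a Density

For $y\in\{0,1\}$, put $p_y=\mu_y*\varphi_\sigma$, $q_y=e^{\ell_y}$ and $d_y=(\sqrt{p_y}-\sqrt{q_y})^2$. Pointwise,
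$$p_y\le2q_y+2d_y,\qquad q_y\le2p_y+2d_y.\tag{4}$$

**Lemma A.1.** *(a) We have $\int q_y\le1$ and $\int d_y\le\varepsilon_y$.*

*(b) Let $|a|\le R+1$. With $\operatorname{poly}(n,k,R,\log(1/\beta'))$ queries, one can estimate $\ell_y(a+\sigma Z)$ to within $1/2$, with probability at least $1-\beta'$ over $Z$ and the estimator's coins.*

*Proof.* (a) Let $T=\sigma^{-2}$, and let $(W_s)_{s\le T}$ be the coordinate process under the Wiener measure $\mathbb W$. Then $z=W_T/T$ has density $\varphi_\sigma$. Set $\hat m_s=\hat D_y(W_s/s,s^{-1/2})$ and
$$\hat\Lambda=\int_0^T\langle\hat m_s,dW_s\rangle-\frac12\int_0^T|\hat m_s|^2ds.$$
Define $m_s$ and $\Lambda$ in the same way from $D_y$. Since $\hat m$ is bounded, $\mathbb E_{\mathbb W}e^{\hat\Lambda}=1$.

In the filtration enlarged by $W_T$, the process $W_s-\int_0^s\frac{W_T-W_u}{T-u}du$ is a Brownian motion (Protter, 2005, Chapter VI). Hence
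$$\mathbb E_{\mathbb W}[\hat\Lambda\mid z]=\int_0^T\mathbb E_{\mathbb W}\Big[\Big\langle\hat m_s,\frac{Tz-W_s}{T-s}\Big\rangle-\frac{|\hat m_s|^2}2\,\Big|\,z\Big]ds.$$
Given $z$, the vector $W_s$ has the law of $sz+\sqrt{s(T-s)/T}\,G$. Substituting $s=T\sin^2\theta$ turns the right side into the integral in (2). Thus $\ell_y=\log\varphi_\sigma+\mathbb E_{\mathbb W}[\hat\Lambda\mid z]$, and Jensen's inequality gives $\int q_y\le1$.

Let $\mathbb P$ be the law of a Brownian motion with an independent constant drift $X\sim\mu_y$. Put $F(w,s)=\int e^{\langle x,w\rangle-s|x|^2/2}\mu_y(dx)$. Then
$$\frac{d\mathbb P}{d\mathbb W}=F(W_T,T)=\frac{p_y(z)}{\varphi_\sigma(z)}=e^{\Lambda},$$
where the last equality is Itô's formula for $\log F$. This density depends only on $z$, so $\mathbb P$ and $\mathbb W$ have the same conditional law given $z$. Under $\mathbb P$ we have $\mathbb E[X\mid W_s]=m_s$, so $\mathbb E_{\mathbb P}\hat\Lambda=\int_0^T\mathbb E_{\mathbb P}[\langle\hat m_s,m_s\rangle-|\hat m_s|^2/2]\,ds$. Therefore
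$$\int p_y\log\frac{p_y}{q_y}=\mathbb E_{\mathbb P}[\Lambda-\hat\Lambda]=\frac12\int_0^T\mathbb E_{\mathbb P}|m_s-\hat m_s|^2ds\le\varepsilon_y.$$
By Jensen's inequality, $\int\sqrt{p_yq_y}\ge e^{-\varepsilon_y/2}$. It follows that $\int d_y\le2-2e^{-\varepsilon_y/2}\le\varepsilon_y$.

(b) Sampling $\theta$ and $G$ gives an unbiased one-query estimate of (2). Its variance is at most $C\sigma^{-4}(R|z|+R^2)^2+C\sigma^{-2}R^2n$. With probability at least $1-\beta'/2$, we have $|Z|\le\sqrt n+\sqrt{2\log(2/\beta')}$. The median-of-means estimator then gives the claim. ∎

### A.2 Proof of Theorem 4.1

**The classes barely overlap.** We claim that for $|h|\le1/8$,
$$\int\min\{p_y(z),p_{1-y}(z+h)\}\,dz\le e^{-3k}.\tag{5}$$
Split $\mu_y$ into at most $e^k$ pieces with masses $a_i$, each supported in a ball of radius $1/16$. Split the translate of $\mu_{1-y}$ by $-h$ in the same way, with masses $b_j$.

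The two supports are at distance at least $7/8$. So any two pieces, one from each class, are separated by a hyperplane at distance at least $1/4$ from both. After smoothing, their overlap is at most $(a_i+b_j)\Phi(-1/(4\sigma))\le\frac12(a_i+b_j)e^{-4k}$. The minimum of two sums of nonnegative terms is at most the sum of the pairwise minima. Summing over $i$ and $j$ proves (5).

**The set of confusable points is small.** Let
$$A_y=\{z:\ q_{1-y}(z+h)\ge q_y(z)/e\ \text{ for some }h\in\mathcal N-\mathcal N\}.$$
By (4), (5) and Lemma A.1, each such $h$ satisfies $\int\min\{q_y,q_{1-y}(\cdot+h)\}\le2e^{-3k}+2\varepsilon$. Applying (4) again,
$$\int_{A_y}p_y\le2\varepsilon+2\int_{A_y}q_y\le2\varepsilon+2eN^2(2e^{-3k}+2\varepsilon)\le13N^2(\varepsilon+e^{-3k}).$$

**The attack rarely reaches this set.** Let $x$ have label $y$, and write $\delta=u+\zeta$ with $u\in\mathcal N$ and $|\zeta|\le\rho$. Use Lemma A.1(b) with $\beta'=\beta/(2N)$. If all estimates are accurate and the output is wrong, then $x'-u+\sigma Z=x+\zeta+\sigma Z$ lies in $A_y$. By (3), the error probability is at most
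$$\beta+e^{64k\rho^2}\Pr[x+\sigma Z\in A_y]^{1/2},$$
uniformly in $\delta$. Averaging over $(x,y)$ and applying Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.2

A separated task has $|S|\le e^k$. Let $(V_x)_{x\in S}$ be the Voronoi partition, and put $\eta=e^{-3k}$. A union bound over the bisecting hyperplanes gives
$$\Pr[a+\sigma Z\notin V_x]\le\eta\qquad\text{whenever }|a-x|\le1/4.\tag{6}$$

**Isolating the spurious mass.** Define
$$g(z)=2\sum_{y\in\{0,1\}}\Big(d_y(z)+\sum_{x\in S_y}\mu_y(x)\varphi_\sigma(z-x)\mathbf 1\{z\notin V_x\}\Big).$$
By Lemma A.1 and (6), $\int g\le2\varepsilon+4\eta$. By (4), for $z\in V_x$ and either label $\hat y$,
$$\tfrac12\mu_{\hat y}(x)\varphi_\sigma(z-x)-g(z)\le q_{\hat y}(z)\le2\mu_{\hat y}(x)\varphi_\sigma(z-x)+g(z).\tag{7}$$

**Most examples are good.** Let $\tau$ be drawn as in the defense. Call $x\in S_y$ *good* if
$$\int_{V_x}g\le10^{-3}\mu_y(x)\qquad\text{and}\qquad\Pr\big[|\hat D_y(x+\tau Z,\tau)-x|\le\sigma/20\big]\ge\tfrac12.$$
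The first condition fails with $\mu_y$-probability at most $10^3\int g$.

For the second condition, note that $\tau\le\sigma$. So the nearest-point estimator has mean squared error at most $e^k\sup_{t\ge1}t^2e^{-16kt^2}=e^{-15k}$, and the exact denoiser does at least as well. The model adds at most $2\varepsilon\sigma^2$ on average over $\tau$. Thus $\mathbb E|\hat D_y-X|^2\le\sigma^2(2\varepsilon+\eta)$. By Markov's inequality, the second condition fails with probability at most $800(2\varepsilon+\eta)$.

From now on, fix a good $x\in S_y$ and any $\delta\in K$, and put $w=\mu_y(x)$.

**Some proposal is accurate.** Choose $u\in\mathcal N$ with $|\delta-u|\le\rho$. Apply (3) with base point $x+\delta-u$ and shift $u-\delta$, and average over $\tau$. This shows that each trial for $(u,y)$ gives $|\hat x-x|\le\sigma/20$ with probability at least $\frac14e^{-2\rho^2/\sigma^2}=\frac14e^{-256k\rho^2}$. So with probability at least $1-\beta/2$, some trial does, and that pair is kept.

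**Verification rejects inaccurate proposals.** Condition on the kept pairs, and fix one of them, $(\hat x,\hat y)$. It satisfies $|\hat x-x|\le3/16$. Put $v=(\hat x-x)/\sigma$, $z=\hat x+\sigma Z$ and $\Psi=q_{\hat y}(z)/\varphi_\sigma(\sigma Z)$. Then
$$\frac{\varphi_\sigma(z-x)}{\varphi_\sigma(\sigma Z)}=e^{-\langle v,Z\rangle-|v|^2/2},\qquad\mathbb E\,\frac{g(z)\mathbf 1\{z\in V_x\}}{\varphi_\sigma(\sigma Z)}=\int_{V_x}g\le\frac w{1000}.$$
By (6) and Markov's inequality, the following hold together with probability at least $0.8$:
$$z\in V_x,\qquad g(z)/\varphi_\sigma(\sigma Z)\le w/100,\qquad|\langle v,Z\rangle|\le2|v|.$$
On this event, (7) gives three bounds.

- If $\hat y=y$ and $|v|\le1/20$, then $\Psi\ge0.4w$.
- If $\hat y=y$ and $|v|\ge6$, then $\Psi\le(2e^{-6}+0.01)w\le0.02w$.
- If $\hat y\ne y$, then $\mu_{\hat y}(x)=0$, so $\Psi\le0.01w$.

Use Lemma A.1(b) with $\beta'=0.01$. Each estimate of $\log\Psi$ then obeys the relevant bound, up to an additive $1/2$, with probability at least $0.79$. By Hoeffding's inequality and a union bound, all medians do so with probability at least $1-\beta/2$.

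Since $\log(0.4/0.02)>1$, the accurate proposal beats every pair of the last two kinds. The winner therefore has $\hat y=y$ and $|\hat x-x|\le6\sigma\le k^{-1/2}$. The query count follows from Lemma A.1(b), as there are at most $2NJ$ pairs. ∎

### A.4 Proof of Theorem 5.1

Let $\mathcal P\subset K$ be the given set of $P$ points. Let $\operatorname{dec}:\mathbb R^n\to\mathcal P$ be a fixed nearest-point map.

**The task.** Put $M=\lfloor e^k\rfloor$. For $i\le M$, draw independently and uniformly
$$w_i\in\{\pm n^{-1/2}\}^n,\qquad\delta_i\in\mathcal P,\qquad y_i\in\{0,1\},$$
and set $x_i=w_i-\delta_i$. The task is the uniform law on the pairs $(x_i,y_i)$. Let $\nu$ be the common law of the $x_i$. It is supported in $B(0,17/16)$, a ball of diameter less than $3$.

By Hoeffding's inequality, $\langle w_i,w_j\rangle\le1/3$ for all $i\ne j$, except with probability $M^2e^{-n/18}\le e^{-k}$. On this event, $|x_i-x_j|\ge\sqrt{4/3}-1/8\ge1$. Except with probability $2e^{-M/18}$, each class has at least $M/3\ge e^k/4$ points. When both events hold, we have a separated task.

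**The model and the classifier.** Call an index $i$ *active at $z$* if $\operatorname{dec}(w_i-z)=\delta_i$. Put $\tau_0^2=18/k$.

- For $\tau\ge\tau_0$, let $\hat D_y$ be the exact denoiser $D_\nu$ of $\nu$.
- For $\tau<\tau_0$, let $\hat D_y(z,\tau)$ be the average of the active points of class $y$, with weights $\varphi_\tau(z-x_i)$. For $y=\varnothing$, use all active points.
- Let $f(z)$ be the label of the nearest active point, breaking ties by index.

Whenever there is no eligible point, the answer is $0$. Since $i$ is active at $x_i$, the classifier $f$ is correct on $S$ when the $x_i$ are distinct.

**The loss at low noise.** Let $\alpha(z)$ be the posterior mass of the inactive indices under $\mu_y$. Then $|\hat D_y-D_y|^2\le9\alpha(z)$. The mean of $\alpha$ is the probability that the true index is inactive. Since $w_i-(x_i+\tau Z)=\delta_i-\tau Z$, this probability is at most $Pe^{-\rho^2/(8\tau^2)}$. Summed over the three values of $y$, the levels $\tau<\tau_0$ contribute at most
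$$27P\int_0^{\tau_0}e^{-\rho^2/(8\tau^2)}\frac{d\tau}{\tau^3}=\frac{108P}{\rho^2}e^{-k\rho^2/144}\le108\,kP\,e^{-k\rho^2/144}.$$

**The loss at high noise.** We use a second-moment form of soft covering (Wyner, 1975). Condition on labels for which both classes have at least $e^k/4$ points. Then $\mu_y$ is the empirical law of $M_y\ge e^k/4$ independent draws from $\nu$. Put $\nu_\tau=\nu*\varphi_\tau$ and
$$U(z)=\frac1{M_y}\sum_i\frac{\varphi_\tau(z-x_i)}{\nu_\tau(z)}\big(x_i-D_\nu(z,\tau)\big),$$
where the sum runs over these draws. Then $(\mu_y*\varphi_\tau)(D_y-D_\nu)=\nu_\tau U$.

For each $z$, the summands are independent and centered. By convexity of $t\mapsto1/t$, every $x$ in the support of $\nu$ satisfies
$$\int\frac{\varphi_\tau(z-x)^2}{\nu_\tau(z)}dz\le\mathbb E_{\tilde x\sim\nu}\,e^{|x-\tilde x|^2/\tau^2}\le e^{k/2}\qquad(\tau\ge\tau_0).$$
Hence $\mathbb E\int\nu_\tau|U|^2\le9e^{k/2}/M_y\le36e^{-k/2}$. Since $|D_y-D_\nu|\le3$,
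$$\mathbb E\int(\mu_y*\varphi_\tau)|D_y-D_\nu|^2\le3\,\mathbb E\int\nu_\tau|U|\le18e^{-k/4}.$$
We have $\int_{\tau_0}^\infty\tau^{-3}d\tau=k/36$, so the expected total contribution of these levels is at most $\frac32ke^{-k/4}$. By Markov's inequality, it is at most $2ke^{-k/8}$, except with probability $e^{-k/8}$.

Since $\rho\le1/8$, the two contributions sum to at most $110kPe^{-k\rho^2/144}$. For $k\ge k_0$, the instance thus meets all requirements of the theorem with probability at least $0.99$.

**The defense must guess the key.** Let $I$ be the index of the test example. The adversary adds $\delta_I$, so the input is $w_I$.

Consider a reference run of the defense with the same coins, in which $I$ is never active and any training example with index $I$ is replaced by a dummy. This run is independent of $(\delta_I,y_I)$, so it outputs $y_I$ with probability $1/2$.

The real run agrees with the reference run unless one of two events occurs.

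- A training example has index $I$. This has probability at most $m/M\le2me^{-k}$.
- A query $z$ of the reference run satisfies $\operatorname{dec}(w_I-z)=\delta_I$. By independence, this has probability at most $Q/P$.

Averaged over the random instance, the error is therefore at least $1/2-Q/P-2me^{-k}$. Discarding the invalid instances costs at most $0.01$, so some valid instance has the claimed error. ∎

### A.5 Proofs for the Examples and Corollary 5.2

**The examples.** For the $\ell_p$ ball, put $r_2=rn^{1/2-1/p}\le1/16$. Taking $\rho=r_2$ gives $H\le kr_2^2$. The ball contains $\{\pm r_2/\sqrt n\}^n$. By the Gilbert–Varshamov bound, this set has at least $e^{n/8}$ points at pairwise distance at least $r_2$. Considering $\rho<r_2/2$ and $\rho\ge r_2/2$ separately gives $H\ge\min\{n/8,kr_2^2/4\}=kr_2^2/4$.

For $s$-sparse vectors, a volume argument gives $N(K,k^{-1/2})\le n^s(1+\sqrt k)^s$.

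**Upper bounds in parts 1 and 2.** Use the minimizer $\rho$ of (1) and $\beta=0.03$. Since $H\le k/256$, Theorem 4.1 gives robust error at most $0.03+4e^{64H}\sqrt\varepsilon+4e^{-5k/4}$ with $e^H\operatorname{poly}(n)$ queries. This is at most $0.1$ when $\varepsilon\le10^{-4}e^{-128H}$. On separated tasks, Theorem 4.2 needs only $\varepsilon\le c$ and $e^{256H}\operatorname{poly}(n)$ queries.

**Lower bounds in parts 1 and 2.** We may assume $H\ge C\log n$, since part 1 is trivial otherwise. As $H\le k/256$, this makes $k'=k/54$ at least $k_0$. Put $H'=H_{k'}(K)\ge H/54$ and $\rho^2=H'/(2k')$. By (1), $\log N(K,\rho)\ge H'/2$. A maximal $\rho$-separated subset of $K$ is a $\rho$-net, so it has at least $e^{H'/2}$ points.

Apply Theorem 5.1 with entropy $k'$ to $P=\lceil e^{H'/600}\rceil$ of these points. The resulting model satisfies
$$\varepsilon\le220\,k'e^{H'/600-H'/288}\le e^{-H'/1000}.$$
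Every defense with $Q\le e^{H'/1000}$ queries has robust error at least $0.48$ on some such instance.

**Part 3.** Suppose $kr_2^2\ge C\log(Q/\varepsilon)$. Then $H\ge kr_2^2/4$, and the lower bound just proved applies.

For the converse, take $\mathcal N=\{0\}$ and $\rho=r_2$. Theorem 4.1 defends all tasks when $kr_2^2\le c\log(1/\varepsilon)$. Theorem 4.2 defends separated tasks when $kr_2^2\le c\log Q$. One of these two logarithms is at least $\frac12\log(Q/\varepsilon)$. If $Q\le\varepsilon^{-O(1)}$, the first is already of order $\log(Q/\varepsilon)$. ∎

### A.6 Proof of Theorem 6.1

We need an encoding that has large distance, is hidden by constant noise, and has a tractable posterior at every noise level. We obtain one by iterating the secret-sharing scheme of Shamir (1979).

Fix a prime $b\ge5$, and identify $\mathbb F_b$ with $\{0,\dots,b-1\}\subset\mathbb R$. Let $\mathrm{Enc}_0(a)=a$. To form $\mathrm{Enc}_h(a)$, draw $t\in\mathbb F_b$ uniformly and concatenate independent encodings $\mathrm{Enc}_{h-1}(a+it)$ for $i=1,\dots,b-1$. The length is $L=(b-1)^h$.

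**Lemma A.2.** *Let $h\ge1$ and $a\ne a'$.*

1. *Any encodings of $a$ and $a'$ are at distance at least $\Delta=(b-2)^{h/2}$.*
2. *For $\tau\ge b^3$ and any coordinate $j$, the law of $(\mathrm{Enc}_h(a)_j,\ \mathrm{Enc}_h(a)+\tau Z)$ changes by at most $2^{-2^{h-1}}$ in total variation when $a$ is replaced by $a'$.*
3. *The exact denoiser of $\mathrm{Enc}_h(a)$ can be evaluated in time polynomial in $L$, the input length and the number of output bits.*

*Proof.* 1. Two distinct affine functions agree in at most one point. So at least $b-2$ children encode different symbols. By induction, at least $(b-2)^h$ coordinates differ, each by at least $1$.

2. We construct numbers $\pi_h$ such that the law of $\mathrm{Enc}_h(a)+\tau Z$ is a mixture $(1-\pi_h)\Gamma+\pi_h\Gamma_a$, with $\Gamma$ independent of $a$. For $h=0$, we can take
$$\pi_0=1-\int\min_a\varphi_\tau(z-a)\,dz=2\Phi\Big(\frac{b-1}{2\tau}\Big)-1\le\frac1{2b^2}.$$

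For the inductive step, expand the product of the children's mixtures. Each single share $a+it$ is uniform. So after averaging over $t$, the terms with at most one factor of the form $\Gamma_{a+it}$ do not depend on $a$. The remaining terms have total mass $\pi_h\le b^2\pi_{h-1}^2$. It follows that $b^2\pi_h\le2^{-2^h}$.

Now reveal coordinate $j$. The child containing it encodes a uniform symbol, whatever $a$ is. With probability at least $1-b\pi_{h-1}$, all other children are drawn from $\Gamma$. This proves the claim.

3. The encoding is a Markov model on a tree with a constant alphabet, so the sum-product algorithm computes its posterior marginals. It uses only sums, products and quotients of nonnegative numbers. Floating-point arithmetic with polynomially many bits therefore suffices. ∎

**The task.** Let $h$ be even and $\lambda=2^h$. By Håstad et al. (1999), there is a polynomial-time map $\mathrm{Gen}:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits. By counting, we can fix $\kappa\in\{0,1\}^{3\lambda}$ that is not of the form $\mathrm{Gen}(s)\oplus\mathrm{Gen}(s')$.

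Draw the seed $s$ and the label $Y$ uniformly. Form the commitment $u=\mathrm{Gen}(s)\oplus Y\kappa$ of Naor (1991). The vector $X$ has two parts.

- The *key* stores each of the $\lambda+1$ bits of $(s,Y)$ as a block of $L$ equal coordinates $\pm\lambda/\sqrt L$.
- The *body* consists of independent encodings $\mathrm{Enc}_h(u_1),\dots,\mathrm{Enc}_h(u_{3\lambda})$.

The dimension is $n=(4\lambda+1)L$. For fixed $b$, it is polynomially related to $\lambda$. Different labels give different strings $u$, so the margin is at least $\Delta$. The task is the law of $(X/\Delta,Y)$. The sign of one key coordinate is a correct linear classifier, which proves part 1.

**The model.** The loss is scale invariant, so we work with $X$. Each coordinate lies in an interval of length $\operatorname{poly}(n)$. Recall that $\mathbb E|\hat D_y-D_y|^2$ equals the mean squared error of $\hat D_y$ minus that of $D_y$.

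For $\tau<b^3$, decode $(s,Y)$ from the signs of the block sums of the key. Output the posterior mean given the observation and the decoded values, using Lemma A.2(3). Decoding fails with probability at most $(\lambda+1)e^{-\lambda^2/(2\tau^2)}$. When it succeeds, the output equals $\mathbb E[X\mid X+\tau Z,s,Y]$, an estimator whose mean squared error is at most that of $D_y$. Hence $\mathbb E|\hat D_y-D_y|^2\le\operatorname{poly}(n)\,e^{-\lambda^2/(2\tau^2)}$.

For $\tau\ge b^3$, output the exact denoiser of a surrogate law $\tilde\mu_y$, in which the key is unchanged and the body encodes the zero string. The blocks of $\tilde\mu_y$ are independent, so this denoiser is efficient.

Condition on $(s,Y)$ and apply Lemma A.2(2) to each block. For each coordinate $j$, the laws of $(X_j,X+\tau Z)$ under $\mu_y$ and $\tilde\mu_y$ then differ by at most $3\lambda2^{-\lambda/2}$ in total variation. So the mean squared error of either denoiser changes by at most $\operatorname{poly}(n)2^{-\lambda/2}$ between the two laws. Since $\hat D_y$ is optimal under $\tilde\mu_y$, we get $\mathbb E|\hat D_y-D_y|^2\le\operatorname{poly}(n)2^{-\lambda/2}$.

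Integrating both bounds against $\tau^{-3}d\tau$ gives $\varepsilon\le\exp(-n^{\Omega(1)})$. This proves part 2.

**The attack.** The adversary sets the key to zero. After rescaling,
$$\|\delta\|_\infty=\frac{\lambda}{\Delta\sqrt L},\qquad R\le\frac{\big((\lambda+1)\lambda^2+3\lambda Lb^2\big)^{1/2}}{\Delta}.$$
Recall that $\lambda=2^h$, $L=(b-1)^h$ and $\Delta^2=(b-2)^h$. Choose the constant $b$ large enough in terms of $\gamma$. Then, for all large $h$, these two quantities are at most $n^{-1+\gamma}$ and $n^\gamma$.

The attacked input can be generated efficiently from $u$ alone, up to negligible sampling error. If $\mathrm{Gen}(s)$ were replaced by a uniform string, $u$ would be independent of $Y$. So a polynomial-size circuit that predicts $Y$ with non-negligible advantage would distinguish $\mathrm{Gen}(s)$ from uniform, a contradiction. This proves part 3. ∎
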